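# COUSINS AT ODDS: L2BOOSTING CAN SELECT ALMOST ALL NOISE VARIABLES BEFORE ANY TRUE ONE

Claude

*Autonomous unpublished manuscript*

Lasso, L2Boosting and Dantzig are usually regarded as close substitutes for one another. Meinshausen, Rocha and Yu [11] gave two kinds of support for this view. They proved that Lasso and Dantzig have the same path when the inverse Gram matrix is diagonally dominant. They also simulated correlated designs with ten Gaussian coefficients at random positions. There, variables entered the three paths at similar points, every method beat random selection, and L2Boosting selected about as well as Lasso.

This note shows that neither finding survives an arbitrarily small violation of diagonal dominance. For every sparsity $s\ge2$ we construct full-rank designs on which, for most random $s$-sparse signals and sufficiently small noise, L2Boosting selects almost all the noise variables before any true one. At the same value of the regularization parameter, Lasso and Dantzig select every true variable and at most $s^2$ others. A second, simpler example separates Dantzig from Lasso. Both designs are highly collinear.

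We work in the linear model

$$Y=X\beta^*+\varepsilon, \tag{1}$$

where the $n\times p$ matrix $X$ has columns of unit length and $\beta^*$ has support $S$ of size $s$. Put $G=X^TX$ and $\xi=X^T\varepsilon$. The correlations between the predictors and the residual are

$$c=c(\beta)=X^T(Y-X\beta)=G(\beta^*-\beta)+\xi. \tag{2}$$

For $\lambda>0$, Lasso (Tibshirani [13]) and Dantzig (Candès and Tao [4]) solve, respectively,

$$\min_\beta\ \tfrac12\|Y-X\beta\|_2^2+\lambda\|\beta\|_1,\qquad\quad \min_\beta\ \|\beta\|_1\ \text{ subject to }\ \|c(\beta)\|_\infty\le\lambda. \tag{3}$$

L2Boosting with step size $\nu\in(0,1]$ (Bühlmann [3]) starts from $\beta=0$. It repeatedly chooses a $j$ maximizing $|c_j|$, with ties broken arbitrarily, and adds $\nu c_j$ to $\beta_j$. It is *run to level $\lambda$* if it is stopped as soon as $\|c\|_\infty\le\lambda$. This takes finitely many steps, since each earlier step lowers the residual sum of squares by at least $\nu\lambda^2$. A variable is *selected* if its coefficient is nonzero.

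**1. Lasso, L2Boosting and Dantzig: known results.** For a design of full column rank, let $M=G^{-1}$ and

$$\kappa(X)=\max_j\ \sum_{i\ne j}\frac{|M_{ij}|}{M_{jj}}. \tag{4}$$

The theorem of [11] states that Lasso and Dantzig agree for every $\lambda$ when $\kappa(X)<1$. Further conditions for equality are due to James, Radchenko and Lv [9] and Asif and Romberg [1], and Bickel, Ritov and Tsybakov [2] prove an approximate equivalence in prediction. The relation between Lasso and the small-step limit of L2Boosting, forward stagewise regression, is described by Efron et al. [7] and Hastie et al. [8].

Greedy methods are known to make mistakes on specially chosen signals (DeVore and Temlyakov [6] and Chen, Donoho and Saunders [5]). The closest result we know is that of Vogt [15], who shows that the restricted nullspace property, which guarantees recovery by $\ell_1$-minimization, does not guarantee recovery by L2Boosting. These examples fit the design to one signal, and their conclusion is a failure of recovery or slow convergence. Ours uses one design for almost all supports and coefficients, and the order of selection is reversed.

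As for the comparison with random selection, Lasso makes false discoveries early under independent Gaussian designs with linear sparsity (Su, Bogdan and Candès [12]), but there it is asymptotically no worse than a random guess (Wang et al. [16], Lemma 3.3). The error bound for stability selection assumes that the base procedure is no worse than a random guess (Meinshausen and Bühlmann [10]).

Under diagonal dominance and small noise, L2Boosting selects perfectly. We record this for contrast. The argument is a version of the exact recovery argument of Tropp [14].

PROPOSITION 1. *Suppose that $\kappa=\kappa(X)<1$ and that $\lambda>0$ satisfies*
$$\frac{2\|\xi\|_\infty}{1-\kappa}\le\lambda<\min_{j\in S}\frac{|\beta^*_j|}{3M_{jj}}.$$
*Then L2Boosting run to level $\lambda$ never chooses a noise variable, and it selects exactly $S$.*

PROOF. By (2), $Mc=\beta^*-\beta+M\xi$. If $\beta_j=\beta_j^*=0$ and $\|c\|_\infty>\lambda$, the $j$th row gives $|c_j|\le\kappa\|c\|_\infty+2\|\xi\|_\infty<\|c\|_\infty$, so $j$ is not chosen. If $j\in S$ had $\beta_j=0$ at the end, the same row would give $|\beta_j^*|/M_{jj}\le2(\lambda+\|\xi\|_\infty)\le3\lambda$. □

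**2. Lasso, L2Boosting and Dantzig: just outside diagonal dominance.** Call $\beta^*$ *$R$-regular* if its nonzero entries have absolute values in $[1/R,R]$ and $|\sum_j\beta_j^*|\ge1/R$.

THEOREM 1. *Let $s\ge2$, $R\ge1$ and $0<\delta<1$. For arbitrarily large $p$ and every $n\ge p$, there are a full-rank design with unit columns and $\kappa(X)\le1+\delta$, numbers $\lambda,\eta>0$, and a collection $\mathcal S$ containing at least a fraction $1-\delta$ of all supports of size $s$, with the following property. Whenever $\beta^*$ is $R$-regular, $S\in\mathcal S$ and $\|X^T\varepsilon\|_\infty\le\eta$:*

(a) *L2Boosting with any step size $\nu\in(0,1/2]$, run to level $\lambda$, selects at least $(1-\delta)p$ variables and never chooses a variable in $S$.*

(b) *The Lasso solution and every Dantzig solution at $\lambda$ select all of $S$, with the correct signs, and at most $s^2$ other variables.*

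THEOREM 2. *Theorem 1 also holds, for a different design and $\lambda$, with* (a) *and* (b) *replaced by the following. The Lasso solution at $\lambda$ selects all of $S$, with the correct signs, and at most $s^2$ other variables. No Dantzig solution at $\lambda$ selects any variable in $S$.*

Suppose that the signal is drawn as in [11], with a uniformly random support of size $s$ and independent standard Gaussian coefficients, and that the noise is i.i.d. $N(0,\sigma^2)$. Choose $R$ large, then the design, then $\sigma>0$ small. The conclusions then hold with probability at least $1-3\delta$. In a plot of correct against false selections, such as Figure 4 of [11], the curve of L2Boosting stays on the horizontal axis for nearly its whole length.

The proof of (a) bounds $(1-\delta)p$ coefficients away from zero uniformly in $\nu$, so (a) also holds in the forward stagewise limit $\nu\to0$. The restriction $s\ge2$ is necessary: for $s=1$ and small noise, the first variable chosen is the true one.

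*A common construction.* Fix a Euclidean space with an orthonormal basis and a small $\alpha>0$. Column $j$ is specified by a basis vector $e_j$, called its *lead*, a vector $v_j\perp e_j$ that does not depend on $\alpha$, called its *tilt*, and a number $d_j\in(0,1)$. Set

$$A_j=\rho_j(e_j+\alpha v_j),\qquad \rho_j=\Big(\frac{1-d_j}{1+\alpha^2\|v_j\|_2^2}\Big)^{1/2},\qquad G=A^TA+\operatorname{diag}(d_j). \tag{5}$$

This $G$ is positive definite with unit diagonal, so it is the Gram matrix of a design for every $n\ge p$. A column with $v_j=0$ and $d_j=\alpha^6$ is a *copy* of its lead. Every basis vector will have at least two copies, and all other columns will have $\alpha^4\le d_j\le\alpha^2$. We take $\eta=\alpha^8$.

Writing $r=A(\beta^*-\beta)$, we have

$$c_j=\rho_j(e_j\cdot r+\alpha\,v_j\cdot r)+d_j(\beta_j^*-\beta_j)+\xi_j. \tag{6}$$

For two copies $j,j'$ of the same vector, this gives

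$$c_j-c_{j'}=\alpha^6\big[(\beta^*_j-\beta_j)-(\beta^*_{j'}-\beta_{j'})\big]+\xi_j-\xi_{j'}. \tag{7}$$

In both examples the basis contains vectors $a_1,\dots,a_m$ with $k$ copies each, and there are at most $m(2m+3)$ other columns. The columns with lead $a_i$ form *family $i$*. The collection $\mathcal S$ consists of the supports made of copies of $s$ distinct vectors $a_i$. It omits at most a fraction $s(2m+3)/k+s^2/m$ of all supports.

Choose $m\ge40s^2R^2$ large, and then $k$ large, so that this fraction is at most $\delta$ and $(m-s)k\ge(1-\delta)p$. From now on only $\alpha$ varies. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\alpha\to0$. They are uniform in $\beta^*$, $\xi$, $\nu$, the step number and the choice of solution.

Given $S\in\mathcal S$, let $I$ be the set of families meeting $S$. Let $b_i$ be the true coefficient in family $i\in I$, put $b_i=0$ for $i\notin I$, and write $x_i=a_i\cdot r$.

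LEMMA 1. *Every such design has $\kappa(X)\le1+O(\alpha)$.*

PROOF. Fix $j$. The numbers $\theta_i=-M_{ij}/M_{jj}$, $i\ne j$, are the least squares coefficients of $X_j$ on the other columns. They therefore minimize
$$\Big\|A_j-\sum_{i\ne j}\theta_iA_i\Big\|_2^2+\sum_{i\ne j}d_i\theta_i^2 .$$
Each basis vector has a copy other than $j$. Representing $A_j$ exactly by copies shows that the minimum is $O(\alpha^6)$. Hence the first term is $O(\alpha^6)$, and $\theta_i=O(\alpha)$ for every column that is not a copy. The coefficients of the copies of a basis vector $e$ thus sum to $e\cdot A_j+O(\alpha)$. They are equal to one another, by symmetry and uniqueness of the minimizer. So $\|\theta\|_1=\|A_j\|_1+O(\alpha)=1+O(\alpha)$. □

The optimality conditions for both problems in (3) provide a vector $q$ with $\|q\|_\infty\le1$ and $q_j=\operatorname{sign}(\beta_j)$ whenever $\beta_j\ne0$. For Lasso, $q=c/\lambda$, and we put $w=r/\lambda$. For Dantzig, linear programming duality gives $q=Gu$ for some $u$ with

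$$u_j\ne0\ \Longrightarrow\ c_j=\lambda\operatorname{sign}(u_j), \tag{8}$$

and we put $w=Au$.

LEMMA 2. *Let $d=\max_jd_j$, suppose that $\alpha^{3/2}\le\lambda\le1$, and let $\beta$ be a Lasso or Dantzig solution.*

(i) *We have $\|\beta\|_1=O(1)$, $\|r\|_\infty\le\lambda+O(\alpha^6)$ and $\|w\|_\infty\le1+O(\alpha^4)$. For Lasso, $q_j=A_j\cdot w+O(d/\lambda)$. For Dantzig, $\|u\|_1=O(1)$ and $q_j=A_j\cdot w+O(d)$.*

(ii) *If a column with lead $e$ is selected with sign $\tau$, then $\tau e\cdot w=1+o(1)$ and $\tau e\cdot r=\lambda(1+o(1))$. In particular, selected columns with the same lead have the same sign.*

(iii) *Let $i\in I$ and $\tau=\operatorname{sign}(b_i)$, and let $j^*$ be the true copy of $a_i$. Suppose that the selected copies of $a_i$ have sign $\tau$ and total absolute coefficient at most $|b_i|-\lambda/2$. Then $\tau c_j<\tau c_{j^*}\le\lambda$ for every other copy $j$ of $a_i$.*

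PROOF. (i) Since $\|\xi\|_\infty\le\lambda/2$, the vector $\beta^*$ is feasible for Dantzig, so a Dantzig solution has $\|\beta\|_1\le\|\beta^*\|_1$. For Lasso, comparing objective values at $\beta$ and $\beta^*$ gives $\|\beta\|_1\le3\|\beta^*\|_1$. Both solutions have $\|c\|_\infty\le\lambda$. The bound on $r$ follows by applying (6) to copies, and the remaining claims for Lasso also follow from (6).

For Dantzig, $q_j=A_j\cdot w+d_ju_j$. Applied to copies, this gives $\|w\|_\infty\le(1+O(\alpha^6))(1+\alpha^6\|u\|_1)$. By (6) and (8),
$$\lambda\|u\|_1=u\cdot c=w\cdot r+O(d)\|u\|_1\le O(\lambda)+o(\lambda)\|u\|_1 .$$
Thus $\|u\|_1=O(1)$, and the other claims follow.

(ii) The first claim follows from $q_j=\tau$ and (i). For Lasso, the second claim is the same statement. For Dantzig, $e\cdot w$ equals, up to $O(\alpha)$, the sum of the $u_j$ over the columns with lead $e$. One of these columns therefore has $\tau u_j>0$. By (8) it has $\tau c_j=\lambda$, and (6) gives the claim.

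(iii) By (7), $\tau(c_{j^*}-c_j)\ge\alpha^6\lambda/2-2\alpha^8>0$. □

*Lasso versus Dantzig: decoys.* We begin with the simpler example. As in the three-variable example of [11], it uses predictors that are correlated with two true variables at once.

PROOF OF THEOREM 2. The basis is $a_1,\dots,a_m$. Besides its copies, family $i$ contains *decoys* with tilts $\pm\gamma a_l$, $l\ne i$, where $\gamma=1/(4m)$. Decoys have $d_j=\alpha^2$. Take $\lambda=\alpha^{3/2}$. Lemma 1 bounds $\kappa(X)$. Both methods select some column of each family $i\in I$, since otherwise $|x_i|\ge1/R-O(\alpha)$.

Suppose that Dantzig selects a copy of $a_i$, $i\in I$, with sign $\tau$. Then $\tau a_i\cdot w=1+O(\alpha^2)$. For $l\in I\setminus\{i\}$ we have $|a_l\cdot w|=1+o(1)$. One of the two decoys in family $i$ with tilt $\pm\gamma a_l$ then has $\tau q_j=1+\alpha\gamma+o(\alpha)>1$, which is impossible.

Now consider Lasso. If a decoy $j$ of family $i$ is selected with sign $\tau$, then
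$$\lambda=\rho_j(\tau x_i+\alpha\tau v_j\cdot r)-\alpha^2|\beta_j|+O(\alpha^8),\qquad \rho_j\le1-\alpha^2/2 .$$
Since $\|r\|_\infty\le\lambda+O(\alpha^6)$, it follows that

$$|\beta_j|\le2\gamma\lambda/\alpha=O(\sqrt\alpha),\qquad \beta_j\,v_j\cdot r>0. \tag{9}$$

Fewer than $2m$ decoys are tilted along any given $a_i$. Hence
$$x_i=b_i-\sum_{j\text{ in family }i}\rho_j\beta_j+\Delta_i,\qquad|\Delta_i|\le4m\gamma^2\lambda+O(\alpha^6)\le\lambda/4 .$$
By Lemma 2(ii), nothing is selected in a family $i\notin I$. In a family $i\in I$, the selected columns have the sign of $b_i$, and the copies have total absolute coefficient between $|b_i|-O(\sqrt\alpha)$ and $|b_i|-\lambda/2$. By Lemma 2(iii), the true copy is selected and no other copy is.

Finally, for $l\notin I$ we have $x_l^2=-\alpha\sum_j\rho_j\beta_j\,v_j\cdot r$, where the sum is over the decoys tilted along $a_l$. By (9), none of them is selected. For distinct $i,l\in I$, (9) allows only one of the tilts $\pm\gamma a_l$ in family $i$. So at most $s(s-1)$ decoys are selected. □

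*L2Boosting: decoys and guards.* For Theorem 1 the basis is $\{a_i,g_i,h_i:1\le i\le m\}$, with two copies of each $g_i$ and each $h_i$. Put
$$\gamma=\frac1{8s},\qquad \bar a_i=\frac1m\sum_{l\ne i}a_l,\qquad \lambda=\frac{\alpha}{3^{k+1}mR}.$$
Besides its $k$ copies, family $i$ contains one *guard*, with tilt $-g_i$, and $2(m-1)$ *decoys*, with tilts

$$\pm\gamma a_l-\bar a_i+g_i+3h_i,\qquad l\ne i. \tag{10}$$

We call $l$ the *partner* of the decoy. Guards and decoys have $d_j=\alpha^4$. Lemma 1 again bounds $\kappa(X)$. Write $y_i=g_i\cdot r$ and $z_i=h_i\cdot r$.

Each term in (10) has one job. The first makes L2Boosting prefer decoys to true variables at the start. The second spreads a residual of constant sign over the noise families, which later attracts the algorithm to them and handicaps their own decoys. The idea that a wrong greedy choice can spread the residual over many coordinates comes from DeVore and Temlyakov [6]. The third term records which families have used decoys, so that their guards go on outscoring the true variables. The fourth makes decoys too expensive for Lasso and Dantzig.

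PROOF OF THEOREM 1(a). Let $T$ be the stopping time, $r_t$ the value of $r$ after $t$ steps, and $\mu_t=\|r_t\|_\infty$. We omit $t$ when it is clear.

*Step 1: the effect of a step.* Suppose that $t<T$ and $\|\beta\|_1\le12mR$. Then $c_j=A_j\cdot r+O(\alpha^4)$ for all $j$. The chosen column has $|c_j|>\lambda$, and every basis vector has a copy. Hence the chosen column satisfies
$$|c_j|=\mu(1+O(\alpha)),\qquad c_j=(e_j\cdot r)(1+O(\alpha))=(A_j\cdot r)(1+O(\alpha)).$$
In particular $\mu\ge\lambda/2$. The step lowers $\|r\|_2^2$ by at least $\nu c_j^2$. Since $\|r\|_2\le\sqrt{3m}\,\mu$, it lowers $\|r\|_2$ by at least $\nu|c_j|/(4\sqrt{3m})$. The lengths $\nu|c_j|$ of all steps from time $t$ on therefore sum to at most $12m\mu_t$. As $\mu_0\le R$, the assumed bound on $\beta$ holds up to time $T$ by induction.

A coordinate $e\cdot r$ can change in two ways. A *direct* step, on a column with lead $e$, occurs only when $|e\cdot r|=\mu(1+O(\alpha))$, and it multiplies $e\cdot r$ by a factor in $[0.49,1]$. Any other step changes $e\cdot r$ by at most $3\alpha$ times its length. These side effects total at most $C\alpha\mu_t$ from time $t$ on, where $C=36m$. So for $t\le t'\le T$,

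$$|e\cdot r_{t'}|\le|e\cdot r_t|+C\alpha\mu_t,\qquad\mu_{t'}\le(1+C\alpha)\mu_t. \tag{11}$$

Moreover, if $\tau e\cdot r_t>C\alpha\mu_t$ for a sign $\tau$, then

$$\tau e\cdot r_{t'}\ge\min\{\tau e\cdot r_t-C\alpha\mu_t,\ \mu_{t'}/3\}. \tag{12}$$

Indeed, the first bound holds until the first direct step. A direct step at time $t''$ preserves the sign and leaves $\tau e\cdot r\ge0.48\mu_{t''}$. Until the next direct step, $\tau e\cdot r_{t'}\ge(0.48-C\alpha)\mu_{t''}\ge\mu_{t'}/3$.

Let $\tau_i=\operatorname{sign}(b_i)$. Applying (11) and (12) from time $0$ gives $\mu\le2R$ and

$$\tau_ix_i\ge\min\{1/(2R),\ \mu/3\}\ge\mu/(4R^2)\qquad(i\in I) \tag{13}$$

at all times.

*Step 2: the early steps use only decoys.* Let $t_1\le T$ be the first time at which $\mu\le\sqrt\alpha$. By (11), all coordinates other than the $x_i$ with $i\in I$ are $O(\alpha)$. Before $t_1$ they are thus $o(\mu)$, and the chosen column belongs to a family $i\in I$. Within this family,
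$$|c_j|=|x_i|+\alpha\tau_i\,v_j\cdot r+O(\alpha^2\mu).$$
The quantity $\tau_iv_j\cdot r$ is zero for a copy and $o(\mu)$ for the guard. For a decoy with partner $l$ it equals
$$\pm\tau_i\gamma x_l-\tau_i\bar a_i\cdot r+o(\mu),\qquad\text{where }|\bar a_i\cdot r|\le s\mu/m+o(\mu).$$
Now $|x_l|\ge\mu/(4R^2)$ for $l\in I$, while $x_l=o(\mu)$ for $l\notin I$. Also $s\ge2$ and $\gamma/(4R^2)>s/m$. The chosen column is therefore a decoy whose partner lies in $I$.

At time $t_1$ we have $|x_i|\le\sqrt\alpha$, so the decoys of family $i\in I$ have total coefficient $b_i+o(1)$. Let $\tau$ be the sign of $\sum_ib_i$, and let $D=\alpha|\sum_ib_i|/m\ge\alpha/(mR)$. By (10), at time $t_1$,
$$y_i=-\alpha b_i+o(\alpha)\quad(i\in I),\qquad\qquad\tau x_l=D+o(\alpha),\quad y_l=z_l=0\quad(l\notin I).$$
Since $C\alpha\mu_{t_1}=o(\alpha)$, (11) and (12) show that from $t_1$ to $T$ we have $\mu\le2\sqrt\alpha$ and

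$$-\tau_iy_i\ge\min\{\alpha/(2R),\ \mu/3\}\qquad(i\in I), \tag{14}$$

$$\min\{D-o(\alpha),\ \mu/3\}\le\tau x_l\le D+o(\alpha)\qquad(l\notin I). \tag{15}$$

*Step 3: no true variable is chosen later.* Let $t_1\le t<T$ and $i\in I$. By (6), (13) and (14), the absolute correlation of the guard exceeds that of every copy of $a_i$ by at least
$$\alpha\min\{\alpha/(2R),\ \mu/3\}-O(\alpha^2\mu)-O(\alpha^4).$$
This is positive because $\lambda/2\le\mu\le2\sqrt\alpha$. Together with Step 2, this shows that no variable in $S$ is ever chosen.

*Step 4: in the noise families, only copies are chosen.* Suppose that a column of family $l\notin I$ is about to be chosen, and that only copies have been chosen from this family so far. Then $y_l=z_l=0$. Also $\mu=|x_l|(1+O(\alpha))\le D+o(\alpha)$, so (15) gives $\tau x_{l'}\ge\mu/3$ for every $l'\notin I$. Consequently
$$\tau\bar a_l\cdot r\ge\frac{(m-s-1)/3-s}{m}\,\mu\ge\frac\mu4 .$$
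Every decoy of the family thus has $\tau v_j\cdot r\le(\gamma-\tfrac14)\mu\le-\mu/8$, and hence $|c_j|\le|x_l|-\alpha\mu/8+O(\alpha^4)$. The guard has $|c_j|=(1-\alpha^2/2)|x_l|+O(\alpha^4)$. A copy has $|c_j|=|x_l|+O(\alpha^4)$. Since $|x_l|$ and $\mu$ are of order $\alpha$, a copy is chosen, and its coefficient moves in the direction $\tau$.

*Step 5: all these copies are selected.* Suppose that some copy $j_0$ of $a_l$, $l\notin I$, has $\tau\beta_{j_0}<\lambda/k$ at time $T$. By Step 4 the same is true at all earlier times. Whenever a copy $j$ of $a_l$ is chosen, we have $\tau c_j\ge\tau c_{j_0}$, so (7) gives $\tau\beta_j\le\lambda/k+2\alpha^2$ just before the step.

Set aside the last step on each copy of $a_l$. There are at most $k$ such steps, and each multiplies $x_l$ by a factor in $[1/3,1]$. The remaining steps on copies of $a_l$ have total length at most $\lambda+2k\alpha^2$, and the side effects after $t_1$ total $o(\alpha)$. At time $T$, therefore,
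$$\tau x_l\ge3^{-k}D-\lambda-o(\alpha)\ge2\lambda-o(\alpha).$$
This contradicts $\|c\|_\infty\le\lambda$. So all $(m-s)k\ge(1-\delta)p$ copies in the noise families have coefficients of absolute value at least $\lambda/k$. □

*Lasso and Dantzig on the same design.* The two optimization methods account for the cost of the component $3h_i$ in (10), which L2Boosting meets only after it has used the decoys.

PROOF OF THEOREM 1(b). Let $\beta$ be a Lasso or Dantzig solution. Lemma 2 applies and gives $q_j=A_j\cdot w+O(\alpha^3)$. Let $\tau_i$ now denote the common sign of the selected columns of family $i$, chosen arbitrarily if there are none. Let $C_i$, $K_i$ and $B_i$ be the sums of $\rho_j|\beta_j|$ over its copies, its guard and its decoys. A selected column of family $i$ has $\tau_iq_j=1$, whereas $\tau_ia_i\cdot w\le1+O(\alpha^4)$. It therefore satisfies

$$\tau_i\,v_j\cdot w\ge-O(\alpha^2). \tag{16}$$

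*Step 1: decoys and guards receive little weight.* Suppose that a copy of $h_i$ is selected with sign $\tau'$. By Lemma 2(ii),
$$0<\tau'z_i<-3\alpha\tau'\tau_iB_i,$$
so $B_i>0$ and $\tau'=-\tau_i$. But then every decoy of family $i$ has $\tau_iv_j\cdot w\le\gamma+1+1-3+o(1)$, contradicting (16). Hence no copy of $h_i$ is selected, $z_i=-3\alpha\tau_iB_i$, and $\alpha B_i\le\lambda/3+o(\lambda)$.

Suppose next that a copy of $g_i$ is selected with sign $\tau'$. Then
$$\lambda(1+o(1))=\tau'y_i<\alpha\tau'\tau_i(K_i-B_i).$$
The bound on $B_i$ forces $\tau'=\tau_i$ and $K_i>0$. The guard then has $\tau_iv_j\cdot w=-1+o(1)$, again contradicting (16). So no copy of $g_i$ is selected, and

$$y_i=\alpha\tau_i(K_i-B_i),\qquad B_i+K_i\le2\lambda/\alpha<1/(2R). \tag{17}$$

*Step 2: the noise families are not used.* We have
$$x_i=b_i-\tau_i(C_i+K_i+B_i)+\Delta_i,\qquad|\Delta_i|\le\alpha\Big(\gamma+\frac1m\Big)\sum_lB_l+O(\alpha^6).$$
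If something is selected in a family $l\notin I$, then $\tau_lx_l>0$, so $B_l\le|\Delta_l|=O(\alpha)$. Thus $\alpha\sum_lB_l\le s\lambda/3+o(\lambda)$, and $|\Delta_i|\le\lambda/4$ for all $i$. Lemma 2(ii) now rules out any selection in a family $l\notin I$, and so $|x_l|\le\lambda/4$ there.

For Lasso this gives $|a_l\cdot w|\le1/4$ for $l\notin I$. For Dantzig, no constraint in such a family is tight, so (8) gives $a_l\cdot w=O(\alpha)$.

*Step 3: the families in $I$.* For $i\in I$, the formula for $x_i$, Lemma 2(ii) and (17) give
$$\tau_i=\operatorname{sign}(b_i),\qquad\tau_ix_i=\lambda(1+o(1)),\qquad0<C_i\le|b_i|-2\lambda/3 .$$
A selected decoy maximizes $\tau_iv_j\cdot w$ over its family, up to $O(\alpha)$. The decoys of a family differ only in the term $\pm\gamma a_l$. Since $|a_l\cdot w|=1+o(1)$ for $l\in I$, Step 2 shows that a selected decoy has its partner in $I$ and that only one sign is possible for each partner. Each family in $I$ therefore contributes at most $s-1$ decoys and one guard, which makes at most $s^2$ in all.

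It remains to show that the true copy $j^*$ is the only selected copy of $a_i$. Lemma 2(iii) applies, and for Lasso this finishes the proof.

*Step 4: Dantzig identifies the true copy.* Replacing $Y$ by $-Y$ if necessary, assume that $\tau_i=1$. As $C_i>0$, we have $a_i\cdot w=1+O(\alpha^3)$. All correlations in family $i$ are positive, so its dual variables $u_j$ are nonnegative, and they sum to $1+O(\alpha)$. By Step 1, $y_i\ge-\alpha B_i\ge-\lambda/2$. Hence the copies of $g_i$ have $u_j\ge0$, and $g_i\cdot w\ge-O(\alpha)$.

Suppose that a decoy of family $i$ has $u_j>0$. Then $c_j=\lambda$, so $v_j\cdot r\ge-o(\lambda)$ and
$$3z_i\ge-(2+\gamma)\lambda-o(\lambda).$$
No copy of $h_i$ then has correlation $-\lambda$, so $h_i\cdot w\ge-O(\alpha)$ by (8). A decoy $j'$ of family $i$ with partner in $I$ and the appropriate sign now has $v_{j'}\cdot w\ge\gamma-s/m-o(1)$. Since $\gamma>s/m$, this gives $q_{j'}>1$, a contradiction. So $u$ vanishes on the decoys of the family.

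Suppose that the guard $j$ has $u_j>0$. Then $c_j=\lambda$, so $-\lambda/2\le y_i\le o(\lambda)$, and $u$ vanishes on the copies of $g_i$. Thus $g_i\cdot w=-\alpha\rho_ju_j$, and
$$1\ge q_j=\rho_j(a_i\cdot w+\alpha^2\rho_ju_j)+O(\alpha^3)=1+\alpha^2(u_j-\tfrac12)+O(\alpha^3).$$
So in all cases the guard has $u_j\le\frac12+O(\alpha)$.

The copies of $a_i$ therefore have positive total dual weight. By Lemma 2(iii) and (8), all of it lies on $j^*$. For any other copy $j$, (5) gives $q_j=q_{j^*}-\alpha^6u_{j^*}<1$, so $j$ is not selected. Since $C_i>0$, the true copy is selected. □

**3. Concluding remarks.** The constant $1$ in the diagonal dominance condition of [11] is a sharp boundary for variable selection. Below it, Lasso and Dantzig coincide, and with small noise L2Boosting finds every true variable before any false one. Arbitrarily close above it, Dantzig can miss every true variable at a value of $\lambda$ where Lasso finds them all, and L2Boosting can select almost the complement of the true model. Both failures occur for most random signals.

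These are worst-case examples. They have $n\ge p$, they contain nearly identical predictors, and the noise level they tolerate depends on the design and is very small. They also concern selection rather than prediction: the decoys fit the response well, and L2Boosting reaches the least squares solution if it is continued indefinitely. We do not know how far below random selection L2Boosting can fall when the condition number of the design is bounded.
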